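\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kp}{k^{\mathrm P}}
\newcommand{\ki}{k^{\mathrm I}}
\newcommand{\ka}{k^{\mathrm A}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On Monotone Step Responses and the Stability of\\
PI-control in Capacity-Limited Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

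\begin{document}
\maketitle

\begin{abstract}
We study decentralized PI-control with anti-windup for stable linear agents of arbitrary order, competing for a limited resource through an unknown static nonlinearity. The nonlinearity belongs to the class of Agner and Rantzer, and the sensitivity of each agent's supply to its own input has a known bound. We ask which agents and gains are safe in every such network, of every size. The answer is a step test on one isolated loop. If each loop is stable with a nondecreasing step response, and the anti-windup gains are small enough, then every constant disturbance yields a globally asymptotically stable equilibrium which minimizes a weighted sum of the errors. Conversely, if a stable loop overshoots by any amount, then some network of identical copies has a nonconstant periodic solution under a constant disturbance. The same holds for every non-monotone step response if the network may also contain faster copies, and an example shows that these can be needed. The test is therefore exact among tuning rules that do not depend on the unit of time. The oscillations occur also at gains for which every linear interconnection is stable in the unsaturated region.
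\end{abstract}

\section{Introduction}
In a capacity-limited network, an agent that draws more of a shared resource leaves less for the others. District heating is a typical case. The buildings are tuned one at a time, by people who have no model of the network, and new buildings are connected later. One would like a test that each agent can perform alone and that guarantees stability of the whole. One would also like to know that the test asks for no more than it must.

Agner and Rantzer \cite{AR} described such networks by two order properties of a nonlinear interconnection. For first-order agents, they proved that decentralized PI-control with anti-windup is globally stable under a local tuning rule, and that its equilibrium is optimal. This extended the result of \cite{Aetal} for M-matrix interconnections. Both papers leave richer agent dynamics and time-varying disturbances open, and their tuning rules are only shown to be sufficient.

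Several other lines of work are relevant. For linear networks there are local frequency-domain certificates \cite{LV} and conditions for decentralized low-gain integral control \cite{CS}. Exact PI and PID gain regions are known for other classes of uncertain low-order nonlinear plants \cite{Zhao}. A nonnegative impulse response is a classical requirement for string stability of vehicle platoons \cite{SHCI}. Small-gain conditions in the $L^1$-norm of the impulse response are known to be necessary when the uncertainty may have memory and vary with time \cite{DO}. The interconnection in \cite{AR} is static and time-invariant, and for such nonlinearities necessity is a more delicate matter. The closest results that we know concern discrete-time loops with slope-restricted nonlinearities. Seiler and Carrasco \cite{SC} construct periodic solutions under a phase condition. Kharitenko and Scherer \cite{KS} prove that the O'Shea--Zames--Falb test becomes exact when the plant may be replicated arbitrarily often. We borrow their general plan of fitting a static map to periodic signals of a replicated plant. Their interpolation rests on cyclic monotonicity and does not apply to the present class.

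Our contributions concern stable finite-dimensional linear agents, and interconnections from the class of \cite{AR} with known local slope bounds. To each agent we associate a scalar test loop. We show that a stable test loop with a monotone step response is sufficient for global stability and optimality, provided that the anti-windup gain is small enough. This part is a small-gain argument built on an observation of Crandall and Tartar \cite{CT}. The main contribution is the converse. For \emph{every} stable test loop with a non-monotone step response, we construct a static, time-invariant network which oscillates under a constant disturbance. It consists of copies of the agent at two speeds, and one speed suffices if the step response leaves the interval $[0,1]$. We also show that identical copies of any such agent can have infinitely many periodic responses to one sinusoidal disturbance.

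Section \ref{sec:problem} describes the plant and the problem. Section \ref{sec:results} contains the controller and the main results, and Section \ref{sec:example} applies them to building models. The proofs are in Section \ref{sec:proofs} and the Appendix, and Section \ref{sec:conclusion} concludes.

\subsection{Notation}
Inequalities between vectors are element-wise, as are the maximum $\vee$ and the minimum $\wedge$. We write $[y]_+=\max(y,0)$ and $\clip(y)=\min([y]_+,1)$. The map $\sat$ is the projection onto a box $\mathcal S=\prod_i[\underline l_i,\overline l_i]$ with $\underline l_i<\overline l_i$, and $\dz(u)=u-\sat(u)$. Convolution is denoted by $*$, and $\|g\|_1=\int|g|$. Impulse and step responses are zero for $t<0$. For a Lipschitz function $y$ we put $|y|_t=|y(t)|+|\dot y(t)|$. Bounds on this quantity are meant for almost every $t$.

\section{Problem Formulation}\label{sec:problem}

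\subsection{Plant Description}
Agent $i\in\{1,\dots,n\}$ has a state vector $\xi_i$ and a scalar tracking error $x_i$, governed by
\begin{equation}\label{eq:plant}
\dot\xi_i=A_i\xi_i+B_i\big(b_i(\sat(u))+w_i\big),\qquad x_i=C_i\xi_i .
\end{equation}
Throughout, $A_i$ is Hurwitz and $G_i(s)=C_i(sI-A_i)^{-1}B_i$ satisfies $G_i(0)>0$. We put $a_i=1/G_i(0)$. The agents of \cite{AR} have $G_i(s)=1/(s+a_i)$. The disturbance $w$ and the interconnection $b$ are unknown, but each agent knows a number $\ell_i>0$ such that the following holds.

\begin{assumption}\label{ass:b}
The map $b:\mathcal S\to\R^n$ is continuous, and there is a vector $\eta>0$ such that, whenever $v\ge v'$ and $v\ne v'$,
\begin{enumerate}[(i)]
\item $b_i(v)<b_i(v')$ if $v_i=v_i'$,
\item $\eta^\top b(v)>\eta^\top b(v')$,
\item $b_i(v)-b_i(v')\le\ell_i(v_i-v_i')$ for all $i$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) form Assumption 1 of \cite{AR}: the agents compete, and opening valves raises the weighted total supply. Part (iii) bounds what an agent gains by opening its own valve. It holds for some $\ell$ whenever $b$ is Lipschitz and satisfies (i). A bound of this kind is unavoidable for general agents, since already a single loop can be unstable at high gain.

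\subsection{Problem Description}
We seek the agents and PI gains that give global stability for every $n$, every $b$ satisfying Assumption \ref{ass:b}, and every disturbance. The disturbance may be too large to reject, so the equilibrium may be saturated. The condition on an agent may use only its own dynamics, gains and slope bound.

\section{Considered Controller and Main Results}\label{sec:results}

\subsection{Decentralized Control and the Step Test}
We use the decentralized controller of \cite{AR,Aetal},
\begin{equation}\label{eq:pi}
\dot z_i=x_i+\ka_i\dz_i(u),\qquad u_i=-\kp_ix_i-\ki_iz_i,
\end{equation}
with positive gains. From now on an \emph{agent} includes the numbers $\kp,\ki,\ell$, and we drop the index when only one agent is discussed.

\begin{definition}
The \emph{test loop} of an agent is the linear system
\begin{equation}\label{eq:test}
\dot\xi=A\xi+B\ell(u-r),\qquad \dot z=C\xi,\qquad u=-\kp C\xi-\ki z,
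\end{equation}
with input $r$ and output $u$. It is \emph{stable} if its state matrix is Hurwitz. Its transfer function is
\[
T(s)=\frac{\ell(\kp s+\ki)G(s)}{s+\ell(\kp s+\ki)G(s)},\qquad T(0)=1.
\]
We denote its impulse response by $g$ and its step response by $\sigma$.
\end{definition}

Thus $\sigma$ is the movement of the valve after a step in the load, when the agent is alone and its valve is as sensitive as allowed. Stability of the test loop is plainly necessary for our problem: take $n=1$ and $b(v)=\ell v$.

\begin{assumption}\label{ass:tuning}
For every agent,
\begin{enumerate}[(i)]
\item the test loop is stable and $\sigma_i$ is nondecreasing,
\item the function $h_i=g_i-\ki_i\ka_i(1-\sigma_i)$ on $[0,\infty)$ satisfies $\|h_i\|_1\le1$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:aw}
If (i) holds, then $\|h\|_1<1$ for all sufficiently small $\ka>0$. Indeed, with $\kappa=\ki\ka$,
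\[
\|h\|_1=1-\kappa\int_0^\infty(1-\sigma)+2\int_0^\infty[\kappa(1-\sigma)-g]_+ .
\]
The function $g\ge0$ is analytic on $(0,\infty)$, so it is positive almost everywhere there. The last term is therefore $o(\kappa)$ by dominated convergence.
\end{remark}

\begin{theorem}[Global stability and optimality]\label{thm:stable}
Let Assumptions \ref{ass:b} and \ref{ass:tuning} hold.
\begin{enumerate}[(a)]
\item For every bounded measurable $w(t)$, all solutions of \eqref{eq:plant}--\eqref{eq:pi} are bounded, and the difference of any two tends to zero.
\item For every constant $w$ there is a unique equilibrium, and it is globally asymptotically stable. Let $x^0,u^0$ be its error and input. Every equilibrium of \eqref{eq:plant} with error $x^\dagger$ and input $\sat(u^\dagger)\ne\sat(u^0)$ satisfies
\[
\sum_i\eta_ia_i|x_i^0|<\sum_i\eta_ia_i|x_i^\dagger| .
\]
\end{enumerate}
\end{theorem}

The agents in this theorem may all be different. The proof, in Section \ref{sec:stability}, uses only parts (ii) and (iii) of Assumption \ref{ass:b}.

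\subsection{Necessity of the Step Test}
The \emph{copy at speed $\lambda>0$} of an agent is obtained by replacing $(A,B,\ki)$ with $(\lambda A,\lambda B,\lambda\ki)$. Its test loop has impulse response $g_\lambda(t)=\lambda g(\lambda t)$. A tuning rule that does not depend on the unit of time accepts either all of these copies or none. Assumption \ref{ass:tuning} is such a rule. The following is our main result.

\begin{theorem}[Oscillation]\label{thm:osc}
Consider any agent whose test loop is stable and whose step response $\sigma$ is not nondecreasing. There are $\lambda\ge1$, finitely many copies of the agent at speeds $1$ and $\lambda$, and an interconnection $b$ satisfying Assumption \ref{ass:b} with $\eta=\ones$, such that \eqref{eq:plant}--\eqref{eq:pi} with $w=0$ has a nonconstant periodic solution. If $\sigma(t)\notin[0,1]$ for some $t$, then one can take $\lambda=1$.

The saturation limits may be prescribed. The solution never saturates, so it exists for all anti-windup gains.
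\end{theorem}

Under time-varying disturbances, one speed always suffices.

\begin{theorem}[Multiple periodic responses]\label{thm:forced}
Consider any agent as in Theorem \ref{thm:osc}. There are finitely many identical copies, a time-invariant $b$ satisfying Assumption \ref{ass:b} with $\eta=\ones$, and a sinusoidal $w(t)$, such that \eqref{eq:plant}--\eqref{eq:pi} has a continuum of unsaturated solutions with the period of $w$.
\end{theorem}

Both theorems are proven in Section \ref{sec:oscillation}. Together with Theorem \ref{thm:stable} and Remark \ref{rem:aw}, they give the following characterization.

\begin{corollary}[Exactness]\label{cor:exact}
For an agent with a stable test loop, the following are equivalent.
\begin{enumerate}[(a)]
\item The step response $\sigma$ is nondecreasing.
\item There is $\ka>0$ such that every network of copies at arbitrary speeds has a globally asymptotically stable equilibrium, for every $b$ satisfying Assumption \ref{ass:b} and every constant $w$.
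\item There is $\ka>0$ such that in every network of identical copies any two solutions approach each other, for every $b$ satisfying Assumption \ref{ass:b} and every bounded measurable $w(t)$.
\end{enumerate}
\end{corollary}

The second speed cannot be removed from Theorem \ref{thm:osc}, as we show in the Appendix.

\begin{proposition}\label{prop:sharp}
There are an agent with a stable test loop and a non-monotone step response, and a gain $\ka>0$, such that no network of identical copies satisfying Assumption \ref{ass:b} has a nonconstant periodic solution under a constant disturbance.
\end{proposition}

\section{Motivating Example -- District Heating}\label{sec:example}
In district heating, $x_i$ is an indoor temperature error, $\sat_i(u)$ is a valve position, and $b_i$ is the delivered heat. For the building model of \cite{AR} the test can be evaluated in closed form. The computation is in the Appendix.

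\begin{proposition}\label{prop:first}
For $G(s)=1/(s+a)$ the test loop is stable. Its step response is nondecreasing if
\begin{equation}\label{eq:rule}
\ki\le a\kp+\frac{[a-\ell\kp]_+^2}{4\ell},
\end{equation}
and otherwise it exceeds $1$ at some time. If $\ki<a\kp$ and $\kp\ka<1$, then Assumption \ref{ass:tuning} holds for all sufficiently large $\ell$.
\end{proposition}

So \eqref{eq:rule} is the exact region of safe PI gains for this model, even for identical buildings and constant weather. The last statement shows that Theorem \ref{thm:stable} contains Theorems 1 and 2 of \cite{AR} whenever $b$ is Lipschitz.

Now add a radiator with time constant $\tau$, and cancel the building pole by taking $\ki=a\kp$:
\[
G(s)=\frac1{(s+a)(\tau s+1)},\qquad T(s)=\frac{\ell\kp}{\tau s^2+s+\ell\kp}.
\]
The step response is monotone for $\tau\ell\kp\le1/4$ and overshoots otherwise. Critical damping is therefore the exact limit for network-wide stability.

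Linear analysis permits twice this gain. For $\tau\ell\kp\le1/2$ we have $|T|\le1$ in the closed right half-plane. Let $J$ be the Jacobian of $v-b(v)/\ell$. If its spectral radius is less than one, then $I-T(s)J$ is invertible in that half-plane, so the unsaturated linearization of a network of identical agents is Hurwitz. This covers every linear $b$ satisfying Assumption \ref{ass:b}, because then $J\ge0$ and $\eta^\top J<\eta^\top$. It also covers the $b$ that we construct for Theorem \ref{thm:osc}, at every point where it is differentiable. For $1/4<\tau\ell\kp\le1/2$, that network thus oscillates although all its unsaturated linearizations are stable.

Finally, some agents cannot be tuned at all. If $G(s_0)=0$ for a real $s_0>0$ and the test loop is stable, then $\int_0^\infty\sigma(t)e^{-s_0t}dt=0$, so $\sigma$ is negative somewhere. However small the PI gains are, some network of identical copies then oscillates.

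\section{Main Proofs}\label{sec:proofs}
We first rewrite the interconnection as an order-preserving map. We then prove the stability theorem, followed by the two converse theorems.

\subsection{Additional Nonlinearity Properties}
Define
\begin{gather*}
N_i(v)=v_i-b_i(v)/\ell_i,\qquad \|y\|=\sum_i\eta_i\ell_i|y_i|,\\
\Gamma(v,v')=\eta^\top\big(b(v\vee v')-b(v\wedge v')\big).
\end{gather*}
Under Assumption \ref{ass:b}, $\Gamma$ is continuous, and it is positive for $v\ne v'$.

\begin{lemma}\label{lem:ct}
Under Assumption \ref{ass:b}, $\|N(v)-N(v')\|\le\|v-v'\|-\Gamma(v,v')$. In particular, $b$ is Lipschitz.
\end{lemma}
\begin{proof}
We use the argument of \cite{CT}. By (iii), $N$ preserves order, so $|N_i(v)-N_i(v')|\le N_i(v\vee v')-N_i(v\wedge v')$. Multiply by $\eta_i\ell_i$ and sum.
\end{proof}

For the converse we construct $N$ first. Call a map $N$ between Euclidean spaces a \emph{router} if
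\[
y\ge y'\quad\Longrightarrow\quad N(y)\ge N(y')\ \text{ and }\ \ones^\top\big(N(y)-N(y')\big)\le\ones^\top(y-y').
\]
Call it \emph{strict} if all these inequalities are strict when $y\neq y'$. Routers are Lipschitz, by the preceding argument.

\begin{lemma}\label{lem:real}
Consider $n$ agents with stable test loops and a common $\ell$, and a strict router $N:\R^n\to\R^n$. Let $r(t)$ be continuous and periodic, and let $v_i=g_i*r_i$. Let $v^c$ be the center of $\mathcal S$, and let $\alpha>0$ be such that $v^c+\alpha v(t)$ stays in the interior of $\mathcal S$. Then
\[
b(y)=\ell\big(y-v^c-\alpha N((y-v^c)/\alpha)\big)
\]
satisfies Assumption \ref{ass:b} with $\eta=\ones$. With $w=\alpha\ell(N(v)-r)$, the closed loop has a solution with the period of $r$ along which $u=v^c+\alpha v$.
\end{lemma}
\begin{proof}
The first claim is the definition of a strict router. Drive each test loop by $v^c_i+\alpha r_i$ and take its periodic solution. Its output is $u_i=v_i^c+\alpha v_i$, since $T_i(0)=1$. We have $\dz(u)=0$ and $b(u)+w=\ell(u-v^c-\alpha r)$, so these solutions satisfy \eqref{eq:plant}--\eqref{eq:pi}.
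\end{proof}

\subsection{Stability and Optimality Proofs}\label{sec:stability}
\begin{proof}[Proof of Theorem \ref{thm:stable}]
Put $v=\sat(u)$, $d=\dz(u)$ and $X=(\xi,z)$. Since
\begin{equation}\label{eq:z}
\dot z_i=-\ki_i\ka_iz_i+(1-\kp_i\ka_i)x_i-\ka_iv_i,
\end{equation}
$X$ is the state of a Hurwitz linear system driven by the bounded signals $v$ and $b(v)+w$. Hence $X$ and $\dot X$ are bounded, uniformly over bounded sets of initial states.

With $r_i=N_i(v)-w_i/\ell_i$ we have $b_i(v)+w_i=\ell_i(u_i-r_i-d_i)$. So agent $i$ is its own test loop with input $r_i+d_i$ and with $\ka_id_i$ added to $\dot z_i$. The transfer function from an additive term in $\dot z_i$ to $u_i$ is $-\ki_i(1-T_i(s))/s$. Let a tilde denote the difference between two solutions with the same $w$. Then, on $[0,\infty)$,
\begin{equation}\label{eq:io}
\tilde u_i=g_i*\tilde r_i+h_i*\tilde d_i+y_i,
\end{equation}
where the free response satisfies $\int_0^\infty\|y\|\le C|\tilde X(0)|$ for a constant $C$.

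Saturation and dead-zone are both nondecreasing, so $|\tilde u_i|=|\tilde v_i|+|\tilde d_i|$. Also $\|g_i\|_1=1$ and $\|h_i\|_1\le1$. Integrating \eqref{eq:io} in absolute value over $[0,t]$ and summing with weights $\eta_i\ell_i$ gives $\int_0^t\|\tilde v\|\le\int_0^t\|\tilde r\|+C|\tilde X(0)|$. By Lemma \ref{lem:ct},
\begin{equation}\label{eq:gap}
\int_0^\infty\Gamma(v,v')\,dt\le C|\tilde X(0)|,
\end{equation}
where $v,v'$ are the saturated inputs of the two solutions.

For $\eps>0$, compactness gives $\gamma_\eps>0$ such that $\Gamma\ge\gamma_\eps$ when $\|v-v'\|\ge\eps$. Let $L$ be a Lipschitz constant of $\tilde v$, uniform over a bounded set of initial states. If $\|\tilde v(t)\|\ge2\eps$, then $[t,t+\eps/L]$ contributes at least $\eps\gamma_\eps/L$ to \eqref{eq:gap}. Therefore $\tilde v(t)\to0$ as $t\to\infty$, and $\sup_t\|\tilde v(t)\|\to0$ as $\tilde X(0)\to0$. The Hurwitz system \eqref{eq:plant}, \eqref{eq:z} passes both properties on to $\tilde X$. This proves (a), and shows that any equilibrium is globally asymptotically stable.

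For constant $w$, the map with components $\sat_i(u)-(b_i(\sat(u))+w_i)/(a_i\ka_i)$ is continuous and bounded. By Brouwer's theorem it has a fixed point $u^0$, which defines an equilibrium with $x_i^0=-\ka_i\dz_i(u^0)$.

For optimality we adapt the argument of \cite{Aetal}. Put $v^0=\sat(u^0)$ and $v^\dagger=\sat(u^\dagger)$. If $x^0_i>0$ then $v_i^0=\underline l_i$, and if $x_i^0<0$ then $v_i^0=\overline l_i$. Hence the first two terms on the right of
\[
a_ix_i^\dagger=a_ix_i^0+\ell_i(v_i^\dagger-v_i^0)-\ell_i\big(N_i(v^\dagger)-N_i(v^0)\big)
\]
never have opposite signs. Lemma \ref{lem:ct} now gives
\[
\sum_i\eta_ia_i|x_i^\dagger|\ge\sum_i\eta_ia_i|x_i^0|+\Gamma(v^\dagger,v^0).\qedhere
\]
\end{proof}

\subsection{Oscillation Proofs}\label{sec:oscillation}
By Lemma \ref{lem:real}, we need periodic inputs to the test loops which a router can rebuild from the outputs. We cut a slow trapezoidal wave into many thin layers and send each layer, a pulse, through its own agent. Adding up the outputs returns the trapezoid almost exactly. Each pulse also overshoots, so the overshoots together form a fixed fraction of the total signal. We skim them off and use them to repair the remaining error. A router has no memory, so time shifts are provided by running the whole arrangement at many phases at once. The three lemmas of this subsection are proven in the Appendix.

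\paragraph{Obtaining an overshoot.}
If $\sigma$ has a dip but stays in $[0,1]$, a faster agent can turn the dip into an overshoot. The next lemma covers both cases.

\begin{lemma}\label{lem:excess}
Let the test loop be stable and $\sigma$ not nondecreasing. There are $\lambda\ge1$, $\sigma_*\in\{\sigma,1-\sigma\}$ and a smooth $\varphi:\R\to\R$ such that $\varphi'$ has compact support, $0\le\varphi'\le1/2$, $\varphi(1)=0$, and $g_\lambda*\varphi(\sigma_*)$ is positive somewhere. If $\sigma$ leaves $[0,1]$, one can take $\lambda=1$.
\end{lemma}

Fix these objects. Choose a smooth $\psi$ such that $\psi'$ has compact support, $0\le\psi'\le1$, and $\psi(y)=0$ exactly when $y\le\frac12\sup g_\lambda*\varphi(\sigma_*)$. For bounded Lipschitz functions $y$ define
\[
\cB y=\psi\big(g_\lambda*\varphi(y)\big),\qquad \cC y=g_\lambda*\varphi(y)-\varphi(y)-\cB y .
\]
Since $\varphi(0)\le\varphi(1)=0$, both operators map the constants $0$ and $1$ to zero. The function $g_\lambda*\varphi(\sigma_*)$ is continuously differentiable with nonpositive limits at $\pm\infty$. Hence
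\[
\beta=\cB\sigma_*
\]
is a nonzero, nonnegative $C^1$ function of compact support.

\paragraph{Routing periodic signals.}
Let $q$ be a large integer and $P=4q$. A \emph{signal} is a $P$-periodic Lipschitz function, and a \emph{grid shift} is a time shift by a multiple of $1/q$. To a signal $y$ we associate the vector $\mathbf y(t)=(y(t+j/q))_{j=1}^{qP}$. For two finite lists of signals we write
\[
(y_1,y_2,\dots)\leadsto(e_1,e_2,\dots)
\]
if one router maps $(\mathbf y_1(t),\mathbf y_2(t),\dots)$ to $(\mathbf e_1(t),\mathbf e_2(t),\dots)$ for all $t$. The following rules are immediate from the definition of a router.
\begin{enumerate}[(R1)]
\item Such relations can be composed, and applied side by side.
\item Signals can be added, discarded, or shifted on the grid.
\item $y\leadsto(f_1(y),f_2(y),\dots)$ if the $f_j$ are nondecreasing and their sum is $1$-Lipschitz.
\item Both sides can be multiplied by the same nonzero real $\alpha$, since $\alpha N(\cdot/\alpha)$ is a router whenever $N$ is.
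\end{enumerate}
No rule allows a signal to be used twice. We measure errors in the norm
\[
\|e\|_*=\sum_{p=1}^{P}\ \operatorname*{ess\,sup}_{|t-p|\le1}|e|_t .
\]

\begin{lemma}\label{lem:repair}
There are an integer $q_0$ and $\gamma>0$, depending only on $\beta$, with the following property. Let $q$ be a multiple of $q_0$, and let $W$ be a signal with $|W-\beta|_t\le\gamma$ for $|t|\le2q$. Then $W\leadsto e$ for every signal $e\ge0$ with $\|e\|_*\le\gamma$.
\end{lemma}

\paragraph{The wave.}
Let $R$ be the signal that rises linearly from $0$ to $1$ on $[0,q]$, equals $1$ on $[q,2q]$, falls linearly to $0$ on $[2q,3q]$, and vanishes on $[3q,4q]$. Put $m=q^2$, and for $k=0,\dots,m-1$ define
\[
r_k=\clip(mR-k),\qquad v_k=g*r_k .
\]
The pulse $r_k$ starts to rise at $t_k=k/q$ and to fall at $t_k'=3q-(k+1)/q$. Each edge lasts $1/q$. Define also
\begin{gather*}
Y=\frac1m\sum_k\big(v_k+\cC v_k-\cC(1-v_k)\big),\\
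W^+(t)=\frac1m\sum_k(\cB v_k)(t+t_k),\qquad
W^-(t)=\frac1m\sum_k\big(\cB(1-v_k)\big)(t+t_k').
\end{gather*}
If $\sigma_*=1-\sigma$, interchange $t_k$ and $t_k'$ in the last line.

\begin{lemma}\label{lem:wave}
As $q\to\infty$, we have $|W^\pm-\beta|_t=O(1/q)$ uniformly for $|t|\le2q$. Moreover, there is $\mu\in q^{-1}\Z$ such that $e=R-Y(\cdot+\mu)$ satisfies $\|e\|_*=O(1/q)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
Introduce the further input and output signals
\[
r_k^+=\varphi(v_k),\qquad r_k^-=-\varphi(1-v_k),\qquad v_k^\pm=g_\lambda*r_k^\pm .
\]
The network has one agent at speed $1$ for each grid shift of each $r_k$, and one at speed $\lambda$ for each grid shift of each $r_k^\pm$. Thus $n=12q^4$. Let $r(t),v(t)\in\R^n$ collect all inputs and all outputs. By Lemma \ref{lem:real} it suffices to find a strict router with $N(v(t))=r(t)$. The resulting solution is nonconstant for large $q$, because $v_k$ comes close to both $0$ and $1$.

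Since $0\le\varphi'\le1/2$ and $0\le\psi'\le1$, rule (R3) lets us split
\begin{align*}
v_k&\leadsto\big(r_k^+,\ r_k^-,\ v_k-r_k^+-r_k^-\big),\\
v_k^+&\leadsto\big(\psi(v_k^+),\ v_k^+-\psi(v_k^+)\big),\\
v_k^-&\leadsto\big({-\psi(-v_k^-)},\ v_k^-+\psi(-v_k^-)\big).
\end{align*}
Here $\psi(v_k^+)=\cB v_k$ and $\psi(-v_k^-)=\cB(1-v_k)$. The last entries of the three lines add up to $v_k+\cC v_k-\cC(1-v_k)$. Shifting and adding therefore gives
\begin{equation}\label{eq:route}
(v_k,v_k^+,v_k^-)_k\leadsto\big((r_k^+,r_k^-)_k,\ mY(\cdot+\mu),\ mW^+,\ -mW^-\big).
\end{equation}
By Lemma \ref{lem:wave} we can fix a large multiple $q$ of $q_0$ for which Lemma \ref{lem:repair} applies to $W^\pm$ and $\|e\|_*\le\gamma/2$. Taking positive parts does not increase $\|\cdot\|_*$. Hence, by (R4),
\[
\tfrac m2W^+\leadsto m[e]_+,\qquad -\tfrac m2W^-\leadsto-m[-e]_+ .
\]
Adding these two signals to $mY(\cdot+\mu)$ gives exactly $mR$, and $mR\leadsto(r_k)_k$ by (R3). We have rebuilt all inputs, and have used only half of each of the last two signals in \eqref{eq:route}.

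We use the other halves to make the router strict. The signal $\bar v=\ones^\top v/n$ is invariant under grid shifts. For each of the $3m$ input signals $f\in\{r_k,r_k^\pm\}$, consider the correction $\eps(2f-\bar v)/(1-2\eps)$. Its norm tends to zero with $\eps$. For small $\eps>0$, Lemma \ref{lem:repair} therefore produces it from the shares $W^+/6$ and $-W^-/6$. Adding it to $f$ gives $(f-\eps\bar v)/(1-2\eps)$. We obtain a router $N^0:\R^n\to\R^n$ with
\[
N^0(v(t))=\frac{r(t)-\eps\bar v(t)\ones}{1-2\eps}.
\]
Put $N(y)=(1-2\eps)N^0(y)+\frac\eps n\ones\ones^\top y$. Each component of $N$ is strictly increasing in each variable, and $\ones^\top(N(y)-N(y'))\le(1-\eps)\ones^\top(y-y')$ for $y\ge y'$. So $N$ is a strict router, and $N(v(t))=r(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forced}]
This proof does not use the preceding construction. Since $\int g=1$ and $g$ is negative somewhere, $\|g\|_1>1$. Choose $P$ so large that $T(2\pi\mathrm i/P)\ne0$ and that $g_P=\sum_{l\in\Z}g(\cdot+lP)$ satisfies $\int_0^P|g_P|>1$. For an integer $M\ge2$, let $\delta=P/M$. Let $\chi_j$, for $j$ modulo $M$, be the $P$-periodic hat function of height one and half-width $\delta$ centered at $j\delta$. These functions sum to one.

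Let $\mathcal K$ be the set of continuous $P$-periodic $p$ that vanish outside $[-\delta,\delta]+P\Z$ and satisfy $0\le p\le M\sup|g_P|$ and $\int_0^Pp=1$. It is closed and convex, and it contains $\chi_0/\delta$. Translation is continuous in $L^1$, so for large $M$ we have $\Lambda(p):=\int_0^P|g*p|>1$ on $\mathcal K$. The map
\[
p\mapsto\frac{\chi_0}{\Lambda(p)}\sum_{j=1}^M|g*p|(\cdot-j\delta)
\]
sends $\mathcal K$ continuously into a uniformly Lipschitz subset of $\mathcal K$. By Schauder's theorem it has a fixed point $p$. Put $\Lambda=\Lambda(p)$.

Take $2M$ agents with inputs $r_j^\pm=\pm\theta p(\cdot-j\delta)$ and outputs $v_j^\pm=g*r_j^\pm$, where $\theta\ge0$ is a parameter. For any $\nu>0$ and all sufficiently small $\theta$, the fixed point equation gives
\begin{equation}\label{eq:forced}
r_j^\pm=\pm\frac{\chi_j(t)}{\Lambda}\sum_i\min\big(\nu,[\pm v_i]_+\big),
\end{equation}
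where $i$ runs over all $2M$ agents. For fixed $t$, the right-hand side is $1/\Lambda$ times a router.

Add two agents with sinusoidal inputs and with outputs $c(t)=(\cos\frac{2\pi t}P,\sin\frac{2\pi t}P)$. Choose Lipschitz functions $\hat\chi_j\ge0$ on $\R^2$ with $\sum_j\hat\chi_j\le1$ and $\hat\chi_j(c(t))=\chi_j(t)$. For instance, extend $\chi_j$ from the unit circle along rays and multiply by $\min(1,|c|)$. Let $n=2M+2$. Define $N^0$ by \eqref{eq:forced} with $\hat\chi_j(c)$ in place of $\chi_j(t)$, and by zero for the two added agents. Put $N(y)=N^0(y)+\frac\eps n\ones\ones^\top y$, where $0<\eps<\min(1/2,1-1/\Lambda)$.

Fix $\nu$ so small that each component of $N^0$ has Lipschitz constant less than $\eps/n$ in $c_1$ and in $c_2$. Then each component of $N$ is strictly increasing in each variable. The slope of $\ones^\top N$ in any variable is at most $\max(2\eps,1/\Lambda+\eps)<1$. So $N$ is a strict router. The outputs $v_j^\pm$ cancel in pairs, so $N(v)-r$ is a sinusoid which does not depend on $\theta$. Apply Lemma \ref{lem:real}, with one $\alpha$ for all small $\theta$. The solutions are distinct because $g*p\ne0$.
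\end{proof}

\section{Conclusion}\label{sec:conclusion}
For stable linear agents with known slope bounds, we have characterized the PI tunings that are safe in all capacity-limited networks and at all time scales. They are those for which the isolated loop is stable and moves its valve monotonically after a load step. With small enough anti-windup gains such agents can be mixed freely, and they reach the optimal equilibrium whether or not the capacity suffices.

The converse has limits. The oscillating networks are large and built for the purpose. They satisfy the assumptions of \cite{AR}, but we do not claim that they arise from hydraulics, or that their periodic solutions attract nearby solutions. They show that a less restrictive rule which is independent of the unit of time must use more information about the network, such as its size or its physical structure.

Two questions remain open. For identical agents under constant disturbances, a step response within $[0,1]$ is necessary and a monotone one is sufficient, but we do not know the exact condition. We also do not know the exact range of admissible anti-windup gains.

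\section*{Appendix: Remaining Proofs}

\begin{proof}[Proof of Lemma \ref{lem:excess}]
The bound $\varphi'\le1/2$ can be arranged at the end by a positive factor.

Suppose that $\sigma$ leaves $[0,1]$. Choose $\sigma_*$ so that it exceeds $1$ somewhere. Let $\varphi$ be smooth, nondecreasing and eventually constant, zero on $(-\infty,1]$ and positive elsewhere. Then $\varphi(\sigma_*)$ has a finite positive integral, and so has $g*\varphi(\sigma_*)$.

Suppose instead that $0\le\sigma\le1$. Let $g<0$ on $[t_1-\eps,t_1+\eps]\subset(0,\infty)$. Since $\sigma\to1$, the minimum of $\sigma$ over $[t_1,\infty)$ is attained at some $t_0>t_1$, and $\sigma(t_0)<1$. By analyticity, $\sigma(t_0+\tau)=\sigma(t_0)+c\tau^{2j}(1+o(1))$ as $\tau\to0$, for some $c>0$ and integer $j\ge1$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$, and zero exactly on $[1,\infty)$. Put
\[
\varphi_\lambda(y)=-\chi\left(\frac{y-\sigma(t_0)}{c(\eps/\lambda)^{2j}}\right).
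\]
Then $\varphi_\lambda(1)=0$ for large $\lambda$. By dominated convergence, as $\lambda\to\infty$,
\begin{align*}
\big(g_\lambda*\varphi_\lambda(\sigma)\big)\Big(t_0+\frac{t_1}\lambda\Big)
&=\int_0^\infty g(\tau)\,\varphi_\lambda\Big(\sigma\Big(t_0+\frac{t_1-\tau}\lambda\Big)\Big)d\tau\\
&\to-\int_{t_1-\eps}^{t_1+\eps}g(\tau)\,\chi\Big(\Big(\frac{t_1-\tau}\eps\Big)^{2j}\Big)d\tau>0 .
\end{align*}
Take $\sigma_*=\sigma$ and $\varphi=\varphi_\lambda$ for a large $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
We first show that finitely many shifts of $W$ separate points in time. Let $\beta$ be supported in $[-L,L]$. Let $\tau_1$ and $\tau_2$ be points where $\dot\beta>0$ and $\dot\beta<0$, and let $\tau_3$ and $\tau_4$ be the first and last maximizers of $\beta$. There are $\eps\in(0,1)$ and $c>0$ such that $\dot\beta\ge2c$ within $2\eps$ of $\tau_1$, $\dot\beta\le-2c$ within $2\eps$ of $\tau_2$, and
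\[
\beta(\tau_3)-\beta(\tau_3-\tau)\ge4c,\qquad \beta(\tau_4)-\beta(\tau_4+\tau)\ge4c\qquad\text{for all }\tau\ge\eps .
\]
Choose $q_0\ge\max(1/\eps,L+2)$ such that $\beta$ varies by at most $c/2$ over distance $1/q_0$. Put $\Theta=q_0^{-1}\Z\cap[-L-2,L+2]$ and $\gamma=c/|\Theta|$. By periodicity of $W$ and since $q\ge L+2$, the bound $|W-\beta|_t\le\gamma\le c$ holds for all $|t|\le3q$. We claim that
\begin{equation}\label{eq:sep}
\sum_{\theta\in\Theta}[W(t+\theta)-W(t'+\theta)]_+\ge c\min(1,|t-t'|)\quad\text{for }|t|\le1,\ |t'|\le2q .
\end{equation}
Indeed, some $\theta\in\Theta$ places $t+\theta$ within $1/q_0$ of any chosen $\tau_j$. If $|t-t'|\le\eps$, choose $\tau_1$ when $t>t'$ and $\tau_2$ otherwise. That term is at least $c|t-t'|$. If $|t-t'|>\eps$, choose $\tau_3$ when $t>t'$ and $\tau_4$ otherwise. That term is at least $4c-c-2c=c$.

Next write $e=\sum_pe_p$, with $p$ modulo $P$, where $e_p$ is $e$ times the periodic hat function of height one and half-width one centered at $p$. Let $K_p$ be the $p$th term of $\|e\|_*$. Then $0\le e_p\le K_p$, and $e_p$ is $K_p$-Lipschitz. We show that
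\begin{equation}\label{eq:cell}
(K_p/\gamma)\,W\leadsto e_p .
\end{equation}
After a grid shift we may take $p=0$, and we may assume $K_0>0$. We use an order-preserving version of McShane's extension formula \cite{McShane}:
\[
\Phi(y)=\max_{|t|\le1}\Big[e_0(t)-\frac{K_0}c\sum_{\theta\in\Theta}[W(t+\theta)-y_\theta]_+\Big]_+,\qquad y\in\R^\Theta .
\]
This function is nondecreasing and $(K_0/c)$-Lipschitz in each variable. Insert $y_\theta=W(t'+\theta)$ with $|t'|\le2q$. By \eqref{eq:sep}, each expression under the maximum is at most $e_0(t')$. If $|t'|\le1$, equality holds at $t=t'$, and otherwise $e_0(t')=0$. Hence $\Phi(y)=e_0(t')$, and by periodicity this holds for all $t'$.

Apply $\Phi$ once for each grid shift. This gives an order-preserving map from $\mathbf W(t)$ to $\mathbf e_0(t)$ in which each input coordinate is used $|\Theta|$ times. The sum of its outputs therefore has slope at most $|\Theta|K_0/c=K_0/\gamma$ in each variable. Rescaling its argument proves \eqref{eq:cell}. Finally, $\sum_pK_p/\gamma\le1$, so we can split $W$ by (R3), apply \eqref{eq:cell}, and add.
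\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wave}]
The constants $C,c>0$ may change from line to line, but do not depend on $q$, $k$ or $t$. For a function $F$ with exponentially approached limits at $\pm\infty$, write
\[
(\Pi_kF)(t)=\sum_{l\in\Z}\big(F(t-t_k-lP)-F(t-t_k'-lP)\big).
\]
With $\rho(t)=\clip(qt)$ we have $r_k=\Pi_k\rho$ and $v_k=\Pi_k\sigma_q$, where $\sigma_q(t)=q\int_0^{1/q}\sigma(t-\tau)d\tau$. The function $g$ decays exponentially and has bounded variation. Hence $\int|\sigma_q-\sigma|_t\,dt\le C/q$, and $F=\sigma_q$ satisfies
\begin{equation}\label{eq:profile}
|F(t)-1_{t>0}|+|\dot F(t)|\le Ce^{-c|t|},\qquad \|\ddot F\|_1\le C .
\end{equation}

\emph{Step 1: the edges act separately.}
Let $\cD$ be $\cB$ or $\cC$. The first two derivatives of $\varphi$ and $\psi$ are bounded. So if $|y|_t,|\hat y|_t\le C$ for all $t$, the chain rule gives
\begin{equation}\label{eq:local}
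|\cD y-\cD\hat y|_t\le C|y-\hat y|_t+C\int_0^\infty e^{-c\tau}|y-\hat y|_{t-\tau}\,d\tau,
\end{equation}
where the first term is absent for $\cD=\cB$. Comparing with the constants $0$ and $1$ shows that
\begin{equation}\label{eq:decay}
|\cD\sigma_q|_t+|\cD(1-\sigma_q)|_t\le Ce^{-c|t|}.
\end{equation}
The edge times $t_k+lP$ and $t_k'+lP$ are at least $q$ apart. Given $t$, let $t^*$ be a nearest one. On $[t-q/4,t]$, the signal $v_k$ agrees up to $O(e^{-cq})$, in value and derivative, with $\sigma_q(\cdot-t^*)$ for a rising edge and with $1-\sigma_q(\cdot-t^*)$ for a falling edge. By \eqref{eq:local} and \eqref{eq:decay},
\begin{equation}\label{eq:edges}
(\cD v_k)(t)=\sum_l\Big((\cD\sigma_q)(t-t_k-lP)+\big(\cD(1-\sigma_q)\big)(t-t_k'-lP)\Big)+O(e^{-cq}),
\end{equation}
in value and derivative. The same holds for $1-v_k$, with $t_k$ and $t_k'$ interchanged.

\emph{Step 2: the signals $W^\pm$.}
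Let $\sigma_*=\sigma$, and insert \eqref{eq:edges} into the definition of $W^+$. The rising edges are aligned, and contribute $\cB\sigma_q+O(e^{-cq})$ for $|t|\le2q$. By \eqref{eq:local}, $|\cB\sigma_q-\beta|_t\le C/q$. The falling edges lie at the points $t_k'-t_k+lP$, which are at least $2/q$ apart. By \eqref{eq:decay} they contribute at most $Cq/m=C/q$. The signal $W^-$ and the case $\sigma_*=1-\sigma$ follow by exchanging the two kinds of edges.

\emph{Step 3: the signal $Y$.}
Put $F=\sigma_q+\cC\sigma_q-\cC(1-\sigma_q)$. By \eqref{eq:edges},
\begin{equation}\label{eq:Y}
Y=\frac1m\sum_k\Pi_kF+O(e^{-cq}),
\end{equation}
in value and derivative. This $F$ also satisfies \eqref{eq:profile}. The first bound follows from \eqref{eq:decay}. The second holds because composition with $\varphi$ or $\psi$, and convolution with $g_\lambda$, preserve uniform bounds on $\sup|\dot y|+\|\dot y\|_1+\|\ddot y\|_1$.

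Since $\int(F(\cdot+\mu)-\rho)=\mu+\int(F-\rho)$, there is $\mu\in q^{-1}\Z$ with $|\mu|\le C$ for which this integral has modulus at most $1/q$. Define
\[
E(t)=\frac1m\sum_{k=0}^{m-1}\big(\rho(t-k/q)-F(t+\mu-k/q)\big).
\]
If $|H(t)|\le Ce^{-c|t|}$ and $H$ has variation at most $C$, then
\[
\frac1q\sum_{k=0}^{m-1}H(t-k/q)=1_{[0,q]}(t)\Big(\int H+O(1/q)\Big)+O\big(e^{-c\dist(t,\{0,q\})}\big).
\]
Indeed, the Riemann sum over all $k\in\Z$ differs from $\int H$ by at most $C/q$. The last term bounds the omitted terms when $t\in[0,q]$, and the whole sum otherwise. Apply this to $H=\rho-F(\cdot+\mu)$ and to $H=\dot F(\cdot+\mu)$, whose integral is $1$. Note also that $\frac1m\sum_k\rho(t-k/q)=\clip(t/q)$ has derivative $q^{-1}1_{[0,q]}$. As $m=q^2$, we obtain
\[
|E|_t\le\frac C{q^2}1_{[0,q]}(t)+\frac Cqe^{-c\dist(t,\{0,q\})},
\qquad\text{so}\qquad
\sum_{p\in\Z}\operatorname*{ess\,sup}_{|t-p|\le1}|E|_t\le\frac Cq .
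\]
The set of times $t_k'$ is the set of times $t_k$ shifted by $2q$. Since $R=\frac1m\sum_k\Pi_k\rho$, equation \eqref{eq:Y} gives
\[
e(t)=\sum_l\big(E(t-lP)-E(t-2q-lP)\big)+O(e^{-cq}).
\]
Therefore $\|e\|_*\le C/q+Cqe^{-cq}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For small $\eps\ge0$, let $T$ be the Laplace transform of
\[
g(t)=\frac{(t-2)^2-\eps}{2-\eps}\,e^{-t},\qquad t\ge0 .
\]
Take $\kp=\ki=\ell=1$ and a minimal realization of $G=sT/((s+1)(1-T))$. For $\eps=0$ we have
\[
G(s)=\frac{2s^2+2s+1}{(s+1)(s^2+s+1)},
\]
the test loop has characteristic polynomial $(s+1)^4$, and Remark \ref{rem:aw} gives $\ka>0$ with $\|h\|_1<1$. Stability of $G$ and of the test loop, $G(0)>0$ and $\|h\|_1<1$ persist for small $\eps>0$. The step response is then non-monotone. The negative part $\nu=[-g]_+$ is $O(\eps)$ and is supported within $\sqrt\eps$ of $t=2$.

Let $S$ be the delay by $\delta\in[\frac14,\frac12]$. Put $\Delta_j=1-S^j$, $p_2=1+S$, $p_3=1+S+S^2$, and
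\[
f_2=(S^{-3}-S^{-2}+S^{-1}-1+S)\nu,\qquad f_3=(2S^{-2}-S^{-1}-1+2S)\nu .
\]
Since $p_3\Delta_2=p_2\Delta_3$, every bounded $r$ satisfies
\begin{equation}\label{eq:mix}
\begin{aligned}
g*\Delta_2r&=(g-p_3f_2)*\Delta_2r+(p_2f_2)*\Delta_3r,\\
g*\Delta_3r&=(g-p_2f_3)*\Delta_3r+(p_3f_3)*\Delta_2r .
\end{aligned}
\end{equation}
The four kernels are
\begin{align*}
p_2f_2&=(S^{-3}+S^2)\nu,\\
p_3f_3&=(2S^{-2}+S^{-1}+S^2+2S^3)\nu,\\
g-p_3f_2&=g+\nu-(S^{-3}+S^{-1}+S+S^3)\nu,\\
g-p_2f_3&=g+2\nu-(2S^{-2}+S^{-1}+S+2S^2)\nu .
\end{align*}
On the supports of $S^j\nu$ with $1\le|j|\le3$, the function $g$ has a positive lower bound which is uniform in $\delta$ and in small $\eps$. So we can fix $\eps>0$ such that all four kernels are nonnegative for every $\delta\in[\frac14,\frac12]$.

Consider a periodic solution under constant $w$. As in \eqref{eq:io}, $u_i=g*r_i+h*d_i$ with $r=N(v)-w$. Let $D_j$ and $E_j$ be the integrals of $\|\Delta_jv\|/j$ and $\|\Delta_jr\|/j$ over one period. Since $\|h\|_1\le1$, we have $\int|\Delta_jv_i|\le\int|g*\Delta_jr_i|$ over a period. Moreover,
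\[
2\int(g-p_3f_2)+3\int p_2f_2=2,\qquad 3\int(g-p_2f_3)+2\int p_3f_3=3 .
\]
So \eqref{eq:mix} bounds each of $D_2,D_3$ by a convex combination of $E_2,E_3$. By Lemma \ref{lem:ct}, $E_j\le D_j$, with equality only if $D_j=0$. Hence $D_2=D_3=0$, and $v$ has period $\delta$ for every $\delta\in[\frac14,\frac12]$. Thus $v$ is constant, and by \eqref{eq:plant} and \eqref{eq:z} so is the periodic solution.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
Put $K=\ell\kp$. The test loop has the Hurwitz characteristic polynomial $Q(s)=s^2+(a+K)s+\ell\ki$, and $1-\sigma$ has Laplace transform $(s+a)/Q(s)$. If the roots are not real, $\sigma$ oscillates about $1$. Otherwise call them $-\lambda_1\ge-\lambda_2$, and let $e_j(t)=e^{-\lambda_jt}$ for $t\geq0$. Then
\[
1-\sigma=e_2+(a-\lambda_1)\,e_1*e_2,\qquad g=Ke_2+\lambda_1(a-\lambda_1)\,e_1*e_2 .
\]
If $\lambda_1\le a$, then $g\ge0$. If $\lambda_1>a$, then $1-\sigma$ is eventually negative. The first case occurs exactly when $Q$ has a root in $[-a,0)$, that is, when $\ell\ki\le\max_{0\le y\le a}y(a+K-y)$. This is \eqref{eq:rule}.

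In that case the two formulas give $0\le h\le g$ whenever $\ki\ka\le\min(K,\lambda_1)$. If $\ki<a\kp$ and $\kp\ka<1$, this holds for large $\ell$, since $K\to\infty$ and $\lambda_1\to\ki/\kp>\ki\ka$.
\end{proof}

\end{document}
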